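# Dynamic Pricing with Money-Back Guarantees: The Exact Order of the Fluid Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who offers money-back guarantees (MBGs) can resell returned items, but only after a delay. Liu and Chen (2022) solved the fluid model of this pricing problem for a fixed return time and left its accuracy for the stochastic system open. We determine that accuracy for smooth valuation distributions with unbounded support and increasing failure rate. In a system of scale $k$ with any positive return time, an explicit policy falls short of the fluid revenue by $O(1+\mathcal H_k)$. Here $\mathcal H_k$ counts the dyadic time blocks over which the fluid shadow price of inventory drops by at least the inverse square root of the block length. When inventory is scarce and very short return times satisfy a mild condition, no policy achieves a smaller order. The gap is then $\Theta(\log k)$ for a fixed return time and $\Theta(k^{1/3})$ for exponential return times with sufficiently small inventory. Every intermediate exponent occurs in some instance. The heuristic that follows the fluid price schedule is asymptotically optimal, but under scarce inventory it loses $\Theta(\sqrt k)$ against the optimal policy.

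*Key words:* revenue management; dynamic pricing; money-back guarantee; product return; fluid approximation

## 1. Introduction

Online retailers of seasonal goods commonly refund any item that does not fit. A refunded item can be sold again, so the stock available late in the season depends on sales made weeks earlier. An optimal policy must keep track of all outstanding purchases, which puts dynamic programming out of reach at realistic sizes. The natural substitute is a deterministic plan, and the retailer needs to know how much revenue this substitution costs.

Liu and Chen (2022) computed the optimal deterministic plan when all returns take the same time. With little inventory, their plan sells out in mid-season and afterwards sells returns as they arrive. The stochastic system then behaves like a critically loaded queue, and the standard analysis of fluid heuristics does not apply. They supported asymptotic optimality by simulation and listed an analytical treatment as an open problem.

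This study solves that problem, extends the plan to arbitrary return-time distributions, and gives a better policy. We keep their model of consumers, with a smooth valuation distribution of unbounded support, and let $k$ be the scale of the system. We make three contributions.

First, we identify the order of the gap between the fluid revenue and the optimal stochastic revenue, instance by instance. It is a count $\mathcal H_k$ that can be read from the fluid shadow price. Our *buffer heuristic* comes within $O(1+\mathcal H_k)$ of the fluid revenue for every positive return time. A matching lower bound holds for all policies when inventory is scarce and Assumption 1 below holds. This assumption covers return times bounded away from zero, as well as the usual parametric families.

Second, we prove that the heuristic of Liu and Chen (2022) is asymptotically optimal, for every positive return time. Under scarce inventory it loses exactly order $\sqrt k$ against the optimal policy. For their fixed return time, the buffer heuristic reduces this loss to $O(\log k)$.

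Third, we show how the return time governs the gap under scarce inventory. A fixed return time gives $\Theta(\log k)$, even when the planned inventory is zero for much of the season. A bounded density satisfying Assumption 1 gives either $\Theta(\log k)$ or $\Theta(k^{1/3})$. Other distributions give every exponent in $(0,1/3)$.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the fluid solution, the heuristics and the main theorems. Section 5 studies the effect of the return time, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

Without returns, fluid prices lose $O(\sqrt k)$ (Gallego and van Ryzin 1994). Jasin (2014) reduces the loss to $O(\log k)$ by spreading price corrections over the remaining horizon. Wang and Wang (2022) show that the fluid gap is $\Omega(\log k)$ and that re-solving is within a constant of the optimal policy. In these models, only the terminal inventory constraint matters.

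Pricing with resalable returns is studied by Hu et al. (2019), who use exponential return times, and by Liang, Jasin and Uichanco, who allow replenishment. Our starting point is Liu and Chen (2022). Their Propositions 5 and 6 give the MBG threshold and the fluid prices for a fixed return time, and our proof of the threshold structure uses the same idea of moving MBG sales earlier. We know of no earlier matching bounds on the fluid gap in these models.

Queues and reusable resources also have constraints that bind over time. Kim and Randhawa (2018) show that dynamic pricing lowers the steady-state loss in a queue from square-root to cube-root order. Lei and Jasin (2020) give near-optimal controls for deterministic usage times over a finite horizon. Balseiro et al. (2025) obtain a range of steady-state exponents for stock-dependent policies, determined by the shape of the revenue function. Our exponents instead arise from the return time, and our lower bound covers all policies.

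Lagrangian loss accounting, safety stocks and simulated customers are standard devices in this literature. Counting dyadic intervals on which a measure is large goes back to Birman and Solomyak (1967) in approximation theory.

## 3. The Model

### 3.1. Consumer Valuations

In each period a customer arrives with probability $\lambda\in(0,1]$. Her valuation has distribution $F$, and $\bar F=1-F$. We assume that the density $f$ is positive and continuously differentiable on $(0,\infty)$, and that $f/\bar F$ is nondecreasing.

The product fits with probability $\beta\in(0,1)$, and we write $\gamma=1-\beta$. Under an MBG, a misfit is returned for a full refund at hassle cost $h>0$ to the customer. At posted price $p$, she buys if her valuation exceeds the perceived price, which is $p+\gamma h/\beta$ with an MBG and $p/\beta$ without.

We take the purchase probability $q\in[0,\lambda]$ and the MBG indicator $m\in\{0,1\}$ as decisions. The expected revenue of a period, net of refunds, is
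$$r(q)-\gamma hmq,\qquad r(q)=\beta q\bar F^{-1}(q/\lambda).$$
At perceived price $\tilde p$ we have $r'(q)=\beta[\tilde p-\bar F(\tilde p)/f(\tilde p)]$. Hence $r''$ is continuous and negative on $(0,\lambda)$, $r'(0+)=\infty$ and $r'(\lambda-)<0$. For $z\ge0$, let
$$Q(z)=(r')^{-1}(z)\in(0,\lambda),\qquad \phi(z)=\max_q\{r(q)-zq\}.$$

### 3.2. The Retailer's Problem

Fix $c>0$ and a positive integer $T$. The system of scale $k\ge1/c$ has $N=kT$ periods and $\lceil kc\rceil$ units.

Let $\theta$ have any distribution on $(0,\infty)$, and put $G(a)=\gamma\,\mathbb P(\theta\le a)$. The customer of period $t$ has return delay $R_t$. It is a copy of $\lceil k\theta\rceil$ if the product does not fit, and $\infty$ otherwise. Arrivals, valuations and delays are all independent. Write
$$G_j=G(j/k)=\mathbb P(R_t\le j),\qquad g_j=G_j-G_{j-1}.$$

If $D_t$ indicates a sale in period $t$, the stock at the end of that period is
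$$X_t=\lceil kc\rceil-\sum_{w\le t}D_w\bigl(1-m_w\mathbf 1\{R_w\le t-w\}\bigr).\tag{1}$$
A policy $\pi$ chooses $(q_t,m_t)$ from the observed history, with $q_t=0$ when $X_{t-1}=0$. Its expected revenue is $V_k^\pi$, and $V_k^*=\sup_\pi V_k^\pi$. Taking $\theta\equiv\tau$ gives the model and scaling of Liu and Chen (2022, Section 4).

We call inventory *scarce* if $c<Q(0)T$. The letter $C$ denotes a positive constant that does not depend on $k$ and may change between occurrences.

## 4. General Return Times

### 4.1. Fluid Model

The fluid problem is
$$\bar V=\max_{q,m}\int_0^T[r(q(s))-\gamma hm(s)q(s)]\,ds$$
subject to
$$x(s):=c-\int_0^sq(\sigma)[1-m(\sigma)G(s-\sigma)]\,d\sigma\ge0\qquad(0\le s\le T).\tag{2}$$
For a finite measure $\mu$ on $[0,T]$, define
$$\Lambda(s)=\mu([s,T]),\qquad B(s)=\int G(\sigma-s)\,\mu(d\sigma),\qquad z(s)=\Lambda(s)-(B(s)-\gamma h)^+ .$$

**Proposition 1.** *(i) There are a feasible plan $(q^*,m^*)$, a time $s^*$ and a measure $\mu$ with the following properties.*

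- *(a) $m^*=1$ before $s^*$ and $m^*=0$ after it. Also, $m^*=1$ where $B>\gamma h$ and $m^*=0$ where $B<\gamma h$.*
- *(b) $q^*=Q(z)$.*
- *(c) $\mu$ is carried by the times at which $x=0$.*

*These properties determine $\mu$. They imply that the plan is optimal and that $\bar V=c\Lambda(0)+\int_0^T\phi(z(s))\,ds$.*

*(ii) If inventory is scarce, then $\mu(\{T\})>0$. Otherwise $\mu=0$.*

Thus $\Lambda$ is the shadow price of inventory, and $B$ is the expected resale value created by an MBG. The guarantee is offered while this value covers the expected hassle cost. From now on, $\mu$ is the measure of Proposition 1. For $1\le t\le N$, set
$$\bar q_t=q^*(t/k),\qquad \bar m_t=m^*(t/k),\qquad \mu_t=\mu\bigl([t/k,(t+1)/k)\bigr).$$

### 4.2. Heuristic and Bounds

Let $J=\lceil\log_2N\rceil$. A *block* is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,2^J\}$. Put $\mu(I)=\sum_{t\in I}\mu_t$, with $\mu_t=0$ for $t>N$. Call $I$ *heavy* if
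$$\mu(I)\sqrt{|I|}\ge1,$$
and let $\mathcal H_k$ be the number of heavy blocks.

The definition reflects a trade-off. A block generates about $\sqrt{|I|}$ units of noise, and carrying that much stock while its shadow price falls costs about $\mu(I)\sqrt{|I|}$. Cancelling the noise by price adjustments costs about one. Heavy blocks are those on which cancelling is cheaper.

For $0\le t\le N$, define the local planning horizon
$$\ell_t=\min\Bigl\{2^J,\ \min_{I\text{ heavy}}\bigl(|I|+\tfrac12\operatorname{dist}(t,I)\bigr)\Bigr\}.$$
It satisfies $\ell_t\ge1$ and $|\ell_t-\ell_{t-1}|\le1/2$.

**Lemma 1.** *(i) $\sum_t1/\ell_t+\sum_t\mu_t\sqrt{\ell_t}\le C(1+\mathcal H_k)$.*

*(ii) $\mathcal H_k\le Ck^{1/3}$. If inventory is scarce, then $\mathcal H_k\ge\log_2k-C$.*

The *buffer heuristic* operates a virtual system that never turns a customer away. When the real stock is positive, the real decisions equal the virtual ones and the real sale is recorded. When it is zero, the retailer simulates the sale and its return delay. The virtual stock $Y_t$ is given by the right side of (1), with simulated sales included, and may be negative. Its cumulative noise
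$$M_t=Y_t-\lceil kc\rceil+\sum_{w\le t}q_w(1-m_wG_{t-w})\tag{3}$$
is known at the end of period $t$. The virtual decisions are computed in three steps.

1. **Smooth the noise.** For $0\le j\le J$, let $A_0^j=0$ and
$$A_t^j=A_{t-1}^j+\min\{1,2^j/\ell_t\}(M_t-A_{t-1}^j).$$

2. **Subtract a buffer.** Let
$$U_t=\min_{0\le j\le J}\{A_t^j-2^{-j/4}\sqrt{\ell_t}\},\qquad W_t=U_t+\Bigl(1-\frac{2t}{kc}\Bigr)^+\sqrt{\ell_0}.$$
Then $W_0=0$. Put $d_0=0$ and $d_t=W_t-W_{t-1}$.

3. **Adjust the price.** With $\varepsilon=\frac\beta2\inf_s\min\{q^*(s),\lambda-q^*(s)\}$, let
$$v_t=d_{t-1}\mathbf 1\{|d_{t-1}|\le\varepsilon\},\qquad u_t=v_t+\sum_{w<t}\bar m_wg_{t-w}u_w.$$
Use $q_t=\bar q_t+u_t$ and $m_t=\bar m_t$.

The slowest average normally sets the price, and faster averages take over as a stock-out approaches. The sum in Step 3 offsets the returns caused by earlier adjustments. Induction gives $|u_t|\le\varepsilon/\beta$, so $q_t$ stays in a compact subset of $(0,\lambda)$. We denote the revenue of this heuristic by $V_k^{\rm buf}$.

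The lower bound requires that very short return times are not too concentrated.

**Assumption 1.** There are $\varepsilon_0,\delta_0>0$ such that $G(2a)\ge(1+\varepsilon_0)G(a)$ for $0\le a\le\delta_0$.

This holds for every return time bounded away from zero. It also holds for exponential, gamma, Weibull, lognormal and uniform return times.

**Theorem 1.** *(i) For every distribution of $\theta$ on $(0,\infty)$,*
$$k\bar V-C(1+\mathcal H_k)\le V_k^{\rm buf}\le V_k^*\le k\bar V+C,$$
*where $C$ does not depend on that distribution.*

*(ii) If inventory is scarce and Assumption 1 holds, then, as $k\to\infty$,*
$$k\bar V-V_k^*=\Theta(\mathcal H_k)\qquad\text{and}\qquad k\bar V-V_k^{\rm buf}=\Theta(\mathcal H_k).$$

Theorem 1 shows that the fluid solution determines the order of its own error. It also shows that the retailer can announce the last day of the MBG in advance without worsening that order. The lower bound holds even if the retailer learns, just after each sale, whether and when the item will come back.

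### 4.3. Performance of the DPR Heuristic

Consider the policy that uses $(\bar q_t,\bar m_t)$ whenever stock is available. For a fixed return time, this is the DPR (deterministic, positive return time) heuristic of Liu and Chen (2022). Denote its revenue by $V_k^{\rm DPR}$.

**Theorem 2.** *For every distribution of $\theta$ on $(0,\infty)$, we have $k\bar V-V_k^{\rm DPR}\le C\sqrt k$. If inventory is scarce, then $V_k^*-V_k^{\rm DPR}=\Theta(\sqrt k)$.*

Since $\bar V>0$, it follows that $V_k^{\rm DPR}/V_k^*\to1$, as their simulations suggested. Under scarce inventory, the buffer heuristic recovers all but a vanishing fraction of the DPR heuristic's loss.

## 5. Effect of the Return Time

**Proposition 2.** *Suppose inventory is scarce, and let $\Gamma_k=k\bar V-V_k^*$.*

*(i) If $\theta$ takes values in $\{\tau,2\tau,\dots\}$ for some $\tau>0$, then $\mu$ consists of at most $2\lfloor T/\tau\rfloor+1$ atoms, and $\Gamma_k=\Theta(\log k)$.*

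*(ii) Suppose $\theta$ has a bounded density and satisfies Assumption 1. Then $\Gamma_k=\Theta(\log k)$ if $\mu([0,T))=0$, and $\Gamma_k=\Theta(k^{1/3})$ otherwise. If $G(T)>0$, the second case holds for all sufficiently small $c$.*

*(iii) For every $\alpha\in(0,1/3)$, there is an instance with exponential valuations and $\theta\ge2T/3$ for which $\Gamma_k=\Theta(k^\alpha)$.*

Part (i) includes the fixed return time. Although the plan may keep zero inventory for a long time, its shadow price falls on only finitely many dates. Between those dates, safety stock is nearly free.

With a bounded density, the shadow price falls continuously whenever it falls before $T$. Safety stock then has a running cost, as in a queue. Fixed and exponential return times can therefore give different orders of loss.

## 6. Conclusions

We have shown that the fluid heuristic for pricing with MBGs is asymptotically optimal and have found its exact rate under scarce inventory. Under Assumption 1 as well, the fluid gap has the order of the number of heavy blocks, and the buffer heuristic attains that order.

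Three questions remain. We do not identify leading constants. We do not know whether Assumption 1 can be dropped. Finally, our lower bound concerns the fluid benchmark, so a tractable policy might come closer than order $\mathcal H_k$ to $V_k^*$ itself.

## Appendix: Proofs

### A.1. Proof of Proposition 1

(i) Relax $mq$ to a function $y$ with $0\le y\le q\le\lambda$. Then
$$x(s)=c-\int_0^sq+\int G(da)\int_0^{(s-a)^+}y.\tag{4}$$
This function is 1-Lipschitz. The feasible set is convex and weakly compact in $L^2$, and the objective is concave and continuous. Hence an optimum exists, and its component $q^*$ is unique by strict concavity.

Replace $y$ by $q^*\mathbf 1_{[0,s^*]}$, choosing $s^*$ to preserve $\int y$. The objective is unchanged. No $x(s)$ decreases, because $G(s-\sigma)$ is nonincreasing in $\sigma$. The relaxation therefore has an optimum with a binary threshold rule $m^*$.

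We use the Lagrange multiplier theorem (Luenberger 1969, Section 8.3) in the following form. Suppose a concave function attains its maximum over a convex set subject to an affine map into $C[0,T]$ being nonnegative, and some point maps to a strictly positive function. Then there is a finite measure $\mu$ such that every optimum maximizes the Lagrangian and satisfies complementary slackness.

Here $q=y=0$ gives $x\equiv c>0$. Complementary slackness is (c), and the Lagrangian is
$$c\Lambda(0)+\int_0^T[r(q)-\Lambda q+(B-\gamma h)y]\,ds.$$
Pointwise maximization gives (a), (b) and the formula for $\bar V$, almost everywhere. Since $B$ is nonincreasing, (a) and (b) hold everywhere after a change on a null set. Conversely, (a)–(c) and feasibility imply optimality by weak duality.

Any measure satisfying these conditions obeys
$$\Lambda=r'(q^*)+(B-\gamma h)^+\ \text{ a.e.},\qquad B(s)=\int\Lambda(s+a)\,G(da),\tag{5}$$
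where $\Lambda=0$ beyond $T$. Both $\Lambda$ and $B$ are left-continuous. Two solutions therefore satisfy $\sup_{(0,T]}|\Lambda-\Lambda'|\le\gamma\sup_{(0,T]}|\Lambda-\Lambda'|$, so they agree on $(0,T]$. Finally, $x(s)\ge c-s$ shows that $\mu([0,c))=0$. This proves uniqueness.

(ii) The measure $\mu=0$ corresponds to $q\equiv Q(0)$ and $m\equiv0$. This plan is feasible exactly when $c\ge Q(0)T$.

Suppose $\mu\ne0$ but $\mu(\{T\})=0$, and let $s_0$ be the last point of the support. Since $0\le z\le\Lambda$, the return rate is at most $\gamma Q(0)$. If $s_0<T$, then $x(s_0)=0$ and $q^*=Q(0)$ afterwards, so $x$ becomes negative. If $s_0=T$, then $q^*(s)\to Q(0)$ as $s\uparrow T$. Hence $x$ is strictly decreasing near $T$ and positive just before $T$, and $\mu$ has no mass near $T$. Both cases are contradictory. ∎

### A.2. Preliminary Estimates

Since $\phi\ge0$, we have $c\Lambda(0)\le\bar V\le T\max r$. Also, $z$ takes values in $[0,\Lambda(0)]$ and has total variation at most $2\Lambda(0)$. Thus $q^*$ lies in a compact subset of $(0,\lambda)$ and has bounded variation, uniformly in $G$. All constants in the upper bounds below share this uniformity.

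Let
$$\bar X_t=\lceil kc\rceil-\sum_{w\le t}\bar q_w(1-\bar m_wG_{t-w}).$$
Comparing (2) with its Riemann sum, whose integrand has bounded variation, gives $|\bar X_t-kx(t/k)|\le C$. Because $x$ is Lipschitz and vanishes on the support of $\mu$,
$$\bar X_t\ge-C\ \text{ for all }t,\qquad \bar X_t\le C\ \text{ if }\mu_t>0.\tag{6}$$
Note also that $\sum_t\mu_t=\Lambda(0)$, since $1/k\le c$.

Let $\mathcal G_t$ contain the policy's random seed and all variables of periods $1,\dots,t$, including the delays $R_1,\dots,R_t$. In Lemmas 2 and 3, $(q_t,m_t)$ is any $\mathcal G_{t-1}$-measurable decision, $Y_t$ is the right side of (1), and $M_t$ is given by (3). The stock need not be nonnegative. Write $u_t=q_t-\bar q_t$, $b_t=B(t/k)$ and $z_t=z(t/k)$.

**Lemma 2.** *Let*
$$e_t=[\phi(z_t)-r(q_t)+z_tq_t]+|b_t-\gamma h|\,q_t\mathbf 1\{m_t\ne\bar m_t\}.$$
*Then*
$$\Bigl|k\bar V-\sum_t\mathbb E[r(q_t)-\gamma hm_tq_t]-\sum_t\mathbb E[e_t+\mu_tY_t]\Bigr|\le C.$$
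*The bracketed term of $e_t$ is at least $u_t^2/C$. It is at most $Cu_t^2$ when $|u_t|\le\varepsilon/\beta$.*

*Proof.* Bounded variation gives $|k\bar V-\lceil kc\rceil\Lambda(0)-\sum_t\phi(z_t)|\le C$. With $b_w'=\sum_t\mu_tG_{t-w}$, equation (1) yields
$$\sum_t\mu_t\mathbb EY_t=\lceil kc\rceil\Lambda(0)-\sum_w\mathbb E[\Lambda(w/k)q_w-b_w'm_wq_w].$$
We have $0\le b_w-b'_w\le\sum_t\mu_tg_{t-w+1}$, so $\sum_w|b_w-b_w'|\le\gamma\Lambda(0)$. By Proposition 1(a),
$$e_t=\phi(z_t)-[r(q_t)-\Lambda(t/k)q_t+(b_t-\gamma h)m_tq_t].$$
Combining these relations proves the first claim.

The bracketed term is convex in $q_t$ and vanishes with its derivative at $\bar q_t$. Its second derivative lies between positive constants on compact subsets of $(0,\lambda)$. This gives the last two claims. ∎

**Lemma 3.** *We have $\mathbb EM_t=0$ and $M_t-M_{t-1}\ge-2$. For $s<t$ and $2\le p\le16$,*
$$\|M_t-M_s\|_p\le C\sqrt{t-s}.$$
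*Moreover, $\mathbb E\max_t|M_t|\le C\sqrt N$.*

*Proof.* The first two claims follow from (3) and $\sum_jg_j\le\gamma$. Put
$$\chi_w=m_w\mathbf 1\{s<w+R_w\le t\}-\mathbf 1\{w>s\},\qquad \zeta_w=D_w\chi_w-\mathbb E[D_w\chi_w\mid\mathcal G_{w-1}].$$
Then $M_t-M_s=\sum_{w\le t}\zeta_w$ and $|\zeta_w|\le2$. The conditional variances sum to at most
$$\sum_{w\le t}(\mathbf 1\{w>s\}+G_{t-w}-G_{s-w})\le2(t-s).$$
For martingale differences and $p\ge2$, Burkholder (1973, Theorem 21.1) gives
$$\mathbb E\Bigl|\sum\zeta_w\Bigr|^p\le C_p\Bigl[\mathbb E\Bigl(\sum\mathbb E[\zeta_w^2\mid\mathcal G_{w-1}]\Bigr)^{p/2}+\sum\mathbb E|\zeta_w|^p\Bigr].\tag{7}$$
This proves the increment bound.

Each $M_t$ is a sum of increments over blocks, with at most one block of each length $n$. Therefore
$$\|\max_t|M_t|\|_4\le C\sum_{n=2^j\le N}\bigl((N/n)\,n^2\bigr)^{1/4}\le C\sqrt N.\qquad∎$$

**Lemma 4.** *Suppose a virtual system with $|u_t|\le\varepsilon/\beta$ is implemented by simulating sales during stock-outs. The real expected revenue is below the virtual expected revenue by at most $C(1+\mathbb E\max_t(-Y_t)^+)$.*

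*Proof.* Let $L$ be the number of simulated sales and $L'$ the number of misfits among them. Then $\mathbb EL'=\gamma\mathbb EL$. Since $q_t$ is bounded away from zero, the lost revenue is at most $C\,\mathbb EL$.

The difference $X_t-Y_t$ equals simulated sales minus simulated returns up to time $t$. If the last simulated sale occurs in period $t$, then
$$0=X_{t-1}\ge Y_{t-1}+L-1-L'.$$
Thus $L\le1+L'+\max_t(-Y_t)^+$, and taking expectations gives $\beta\,\mathbb EL\le1+\mathbb E\max_t(-Y_t)^+$. ∎

### A.3. Proof of Lemma 1

(i) Every block containing a heavy block is heavy. The times with $\ell_t=2^J$ contribute at most 2 to $\sum_t1/\ell_t$.

For any other $t$, let $I$ attain the minimum defining $\ell_t$. Let $I'$ be the smallest block containing $I$ with $|I'|\ge\ell_t$. Then $I'$ is heavy, $|I'|<2\ell_t$ and $\operatorname{dist}(t,I')\le2|I'|$. Each $I'$ is assigned at most $5|I'|$ times, each contributing at most $2/|I'|$. Hence $\sum_t1/\ell_t\le2+10\mathcal H_k$.

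If no block is heavy, then $\sum_t\mu_t\sqrt{\ell_t}<1$. Otherwise, partition the periods into heavy singletons and maximal non-heavy blocks. The singletons have $\ell_t=1$ and contribute at most $\Lambda(0)$. There are at most $2\mathcal H_k$ maximal non-heavy blocks $I$. Each has a heavy parent, so $\ell_t\le2|I|$ on $I$, and it contributes at most $\sqrt2$.

(ii) At most $\min\{2^J/n,\Lambda(0)\sqrt n\}$ blocks of length $n$ are heavy. Summing over powers of two gives $Ck^{1/3}$. Under scarce inventory, every block that contains $N$ and has length at least $\mu(\{T\})^{-2}$ is heavy. ∎

### A.4. Proof of Theorem 1(i)

Lemma 2 with $Y_t=X_t\ge0$ gives $V_k^*\le k\bar V+C$. It remains to analyze the buffer heuristic.

**Step 1: The averages.** Fix $j$, and put $L_t=2^{-j}\ell_t$ and $\alpha_t=\min\{1,1/L_t\}$. The variable $A_t^j$ is a deterministic convex combination of $M_0,\dots,M_t$. Its mean lag satisfies $n_0=0$ and $n_t=(1-\alpha_t)(n_{t-1}+1)$.

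We claim that $n_t\le2L_t$. If $L_t\le1$, then $n_t=0$. Otherwise, induction and $L_{t-1}\le L_t+1/2$ give
$$n_t\le(1-1/L_t)(2L_t+2)\le2L_t.$$
Lemma 3 and the inequalities of Minkowski and Jensen now yield
$$\|M_t-A_t^j\|_{16}\le C2^{-j/2}\sqrt{\ell_t},\tag{8}$$
$$\|A_t^j-A_{t-1}^j\|_4\le C\alpha_t\sqrt{2L_t+2}\le C2^{j/2}/\sqrt{\ell_t}.\tag{9}$$

**Step 2: Their minimum.** Since $A_t^J=M_t$, we have $U_t\le M_t$. Summing (8) over $j$ gives
$$\mathbb E(M_t-U_t)\le C\sqrt{\ell_t}.\tag{10}$$
If $j\ge1$ attains the minimum defining $U_t$, then
$$A_t^{j-1}-A_t^j\ge(2^{1/4}-1)2^{-j/4}\sqrt{\ell_t}.$$
By (8) and Markov's inequality, this event has probability at most $C2^{-4j}$.

Let $\Delta_t^j$ be the increment of $A_t^j-2^{-j/4}\sqrt{\ell_t}$. By (9) and $|\ell_t-\ell_{t-1}|\le1/2$, we have $\|\Delta_t^j\|_4\le C2^{j/2}/\sqrt{\ell_t}$. Also,
$$|U_t-U_{t-1}|\le\sum_j|\Delta_t^j|\,\mathbf 1\{j\text{ attains the minimum at }t\text{ or }t-1\}.$$
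Hölder's inequality gives
$$\|U_t-U_{t-1}\|_2\le C\sum_j2^{j/2}2^{-j}/\sqrt{\ell_t}\le C/\sqrt{\ell_t}.$$
The squared increments of $W_t-U_t$ sum to at most $C\ell_0/k\le C$. By Lemma 1,
$$\sum_t\mathbb Ed_t^2\le C(1+\mathcal H_k).$$

Put $K=\sum_t|d_t|\mathbf 1\{|d_t|>\varepsilon\}$, so that $K\le\sum_td_t^2/\varepsilon$. Young's convolution inequality gives $\sum_tu_t^2\le\beta^{-2}\sum_tv_t^2$. Consequently,
$$\mathbb EK+\sum_t\mathbb Eu_t^2\le C(1+\mathcal H_k).\tag{11}$$

**Step 3: The stock.** The recursion for $u_t$ implies
$$\sum_{w\le t}u_w(1-\bar m_wG_{t-w})=\sum_{w\le t}v_w.$$
By (3), $Y_t=\bar X_t+M_t-\sum_{w\le t}v_w$. Therefore
$$|Y_t-(\bar X_t+M_t-W_{t-1})|\le K.\tag{12}$$
From $U_{t-1}\le M_{t-1}$ and Lemma 3,
$$M_t-W_{t-1}\ge-2-\sqrt{\ell_0}\,\mathbf 1\{t-1<kc/2\}.$$
When the indicator equals one, $\bar X_t\ge kc/2-1\ge\sqrt{\ell_0}-C$. Together with (6), this shows that $Y_t\ge-C-K$ for every $t$.

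If $\mu_t>0$, then (6), (10), (12) and $W\ge U$ give $\mathbb EY_t\le C\sqrt{\ell_t}+\mathbb EK$. Lemmas 2 and 4 now imply
$$k\bar V-V_k^{\rm buf}\le C\Bigl(1+\sum_t\mathbb Eu_t^2+\sum_t\mu_t\sqrt{\ell_t}+\mathbb EK\Bigr).$$
Apply (11) and Lemma 1. ∎

### A.5. Proof of Theorem 1(ii)

Fix any policy $\pi$, allowing its decisions to be $\mathcal G_{t-1}$-measurable. Put $o_t=q_t\mathbf 1\{m_t\ne\bar m_t\}$ and
$$S=\sum_t\mathbb E\bigl[u_t^2+|b_t-\gamma h|\,o_t+\mu_tX_t\bigr].$$
By Lemma 2,
$$k\bar V-V_k^\pi\ge S/C-C.\tag{13}$$
We show that $\mathcal H_k\le C(1+S)$, with $C$ independent of $\pi$. Since $\mathcal H_k\to\infty$, this and part (i) prove the result.

**Step 1: A local inequality.** We claim that, for $1\le n\le t\le N$,
$$\frac{\sqrt n}{C}\le\mathbb EX_t+\sum_{w=t-n+1}^t\mathbb E\bigl[|u_w|+G_{t-w}o_w\bigr].\tag{14}$$
In this step, all sums are over $t-n<w\le t$. Put
$$p_w=q_w(1-m_wG_{t-w}),\qquad \xi=\sum\bigl[D_w(1-m_w\mathbf 1\{R_w\le t-w\})-p_w\bigr].$$
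By (1), $X_t=Z-\xi-\Delta$, where $Z$ is $\mathcal G_{t-n}$-measurable and
$$\Delta=\sum[p_w-\bar q_w(1-\bar m_wG_{t-w})],\qquad |\Delta|\le\sum(|u_w|+G_{t-w}o_w).$$
Since $\mathbb E[\xi\mid\mathcal G_{t-n}]=0$, we have $\mathbb E|Z|\le\mathbb E|Z-\xi|$. Because $X_t\ge0$, it follows that
$$\mathbb E|\xi|\le2\,\mathbb E|Z-\xi|\le2(\mathbb EX_t+\mathbb E|\Delta|).$$

Let $a_0=\inf_sq^*(s)(1-q^*(s))>0$. If $\sum\mathbb E|u_w|>a_0n/2$, then (14) is immediate. Otherwise, use
$$p_w(1-p_w)\ge\beta q_w(1-q_w)\ge\beta(a_0-|u_w|)$$
to obtain $\mathbb E\xi^2\ge\beta a_0n/2$. By (7), $\mathbb E\xi^4\le Cn^2$. Hölder's inequality gives
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt n/C.$$
This proves (14).

**Step 2: Summing over blocks.** Choose $0<\delta\le\min\{c/2,\delta_0\}$ so that $\Lambda(0)G(2\delta)\le\gamma h/2$. Take $k$ large enough that $\mu_t>0$ implies $t\ge\delta k$.

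Let $\mathcal F$ be a family of heavy blocks of length at most $\delta k$. Let $\mathcal T_w$ be the set of $t\le N$ such that $t\in I$ and $t-|I|<w\le t$ for some $I\in\mathcal F$. Suppose that
$$\sum_{t\in\mathcal T_w}\mu_tG_{t-w}\le C|b_w-\gamma h|\qquad\text{for all }w.\tag{15}$$
We claim that $|\mathcal F|\le CS$.

For each $I\in\mathcal F$ and each $t\in I$ with $\mu_t>0$, apply (14) with $n=|I|$. Multiply by $\mu_t/(\mu(I)\sqrt{|I|})$ and sum. The left side becomes $|\mathcal F|/C$.

Along the heavy blocks containing a fixed $t$, the quantity $\mu(I)\sqrt{|I|}$ starts at one or more and grows by a factor of at least $\sqrt2$ at each step. The total weight on $t$ is therefore at most $4\mu_t$. The terms involving $X_t$ sum to at most $4S$. By (15), those involving $o_w$ sum to at most $CS$.

Let $I^+$ be $I$ together with the preceding $|I|$ periods. The remaining terms sum to at most $\sum_wa_w\mathbb E|u_w|$, where
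$$a_w=\sum_{I\in\mathcal F:\,w\in I^+}|I|^{-1/2}.$$
At most two blocks of each length occur in this sum. Comparing it with its largest term gives
$$a_w^2\le49\sum_{I\in\mathcal F:\,w\in I^+}|I|^{-1},\qquad\text{so}\qquad \sum_wa_w^2\le98|\mathcal F|.$$
By Cauchy–Schwarz, $|\mathcal F|\le CS+C\sqrt{S|\mathcal F|}$. The claim follows.

**Step 3: Two families.** Let $\mathcal F_1$ consist of the heavy blocks that contain $N$ and have length at most $\delta k$. By Proposition 1(ii), $|\mathcal F_1|\ge\log_2k-C$. If $\mathcal T_w\ne\emptyset$, then $w\ge N-2\delta k$, so $b_w\le\gamma h/2$. The left side of (15) is at most $b_w$, so (15) holds. Hence $\log_2k\le C(1+S)$.

Let $\mathcal F_2$ consist of the heavy blocks with $|I|\le\delta k$ and $\operatorname{dist}(ks^*,I)\ge3|I|$. For a given $w$, all blocks contributing to $\mathcal T_w$ lie on the same side of $ks^*$.

If they lie to the left, put $s'=(1+\max\mathcal T_w)/k<s^*$. Then $B(s')\ge\gamma h$, and $G(\sigma-s')=0$ for $\sigma<s'$. Thus
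$$b_w-\gamma h\ge B(w/k)-B(s')\ge\sum_{t\in\mathcal T_w}\mu_tG_{t-w}.$$

If they lie to the right, put $s'=s^*+1/k$, so that $B(s')\le\gamma h$. Take $t\in\mathcal T_w$ with associated block $I$, and $\sigma\in[t/k,(t+1)/k)$. Then
$$0\le\sigma-w/k\le|I|/k\le\min\{\delta,\ w/k-s'\}.$$
Hence $\sigma-s'\ge2(\sigma-w/k)$. Assumption 1 gives
$$\gamma h-b_w\ge\int[G(\sigma-s')-G(\sigma-w/k)]\,\mu(d\sigma)\ge\varepsilon_0\sum_{t\in\mathcal T_w}\mu_tG_{t-w}.$$
So (15) holds in both cases, and $|\mathcal F_2|\le CS$.

The heavy blocks outside $\mathcal F_2$ comprise at most $C$ blocks longer than $\delta k$, and at most eight blocks of each length near $ks^*$. Therefore
$$\mathcal H_k\le|\mathcal F_2|+C(1+\log_2k)\le C(1+S).\qquad∎$$

### A.6. Proof of Theorem 2

The DPR heuristic implements the virtual system with $u_t=0$ and $m_t=\bar m_t$. In that system, $e_t=0$ and $Y_t=\bar X_t+M_t$. Equation (6) and Lemmas 2–4 give
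$$k\bar V-V_k^{\rm DPR}\le C(1+\mathbb E\max_t|M_t|)\le C\sqrt k.$$

Now suppose inventory is scarce, and consider the real system. Here $o_t=0$ and $u_t=-\bar q_t\mathbf 1\{X_{t-1}=0\}$, so $|u_t|\le Cu_t^2$. Inequalities (13) and (14) did not use Assumption 1. Taking $n=t=N$ in (14) and using $\mu_N=\mu(\{T\})>0$, we obtain $\sqrt N\le CS$. Thus $k\bar V-V_k^{\rm DPR}\ge\sqrt k/C-C$.

Theorem 1(i) and Lemma 1(ii) give $|k\bar V-V_k^*|\le Ck^{1/3}$, which completes the proof. ∎

### A.7. Proof of Proposition 2

Assumption 1 holds in all three parts, so it suffices to estimate $\mathcal H_k$. A measure with finitely many atoms and no other mass has $O(\log k)$ heavy blocks. For the other cases we use the following count.

**Lemma 5.** *Let $\mu$ be an atom at $T$ plus a nonzero measure $\nu$, and let $d\in(0,1]$. Suppose that, for each $l\in(0,2T]$, every interval of length $l$ has $\nu$-mass at most $Cl^d$, and the support of $\nu$ is covered by $Cl^{-d}$ such intervals. Then $\mathcal H_k=\Theta(k^{d/(2d+1)})$.*

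*Proof.* Put $n_0=k^{2d/(2d+1)}$. A heavy block of length $n$ that does not contain $N$ must have $n\ge n_0/C$. At most $C(k/n)^d$ blocks of length $n$ have positive $\nu$-mass. Summing over $n$ gives $\mathcal H_k\le C(k/n_0)^d+C\log k$.

Conversely, the blocks of length $n$ with $\nu$-mass below a sufficiently small multiple of $(n/k)^d$ carry at most half of $\nu$. At least $(k/n)^d/C$ blocks are needed to carry the rest. These are heavy when $n$ is a sufficiently large constant multiple of $n_0$. Finally, $(k/n_0)^d=k^{d/(2d+1)}$. ∎

**Part (i).** The grid $\tau\mathbb Z\cup(T+\tau\mathbb Z)$ divides $[0,T]$ into at most $2\lfloor T/\tau\rfloor+1$ cells. Average an optimal pair $(q^*,y^*)$ over each cell. The grid is invariant under shifts by $\tau$. By (4), averaging therefore preserves $x$ at grid points and makes it linear between them, so the averaged pair is feasible.

By Jensen's inequality and strict concavity, $q^*$ is constant almost everywhere on each cell. Backward induction over the cells in (5) shows that $\Lambda$ is constant on the interior of each cell. Hence $\mu$ consists of atoms at the right endpoints of the cells. Lemma 1(ii) supplies the lower bound on $\mathcal H_k$.

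**Part (ii).** Here $G$ is Lipschitz, and so is $B$. Extend $y^*=m^*q^*$ by zero to negative times. The return rate
$$\rho(s)=\int y^*(s-a)G'(a)\,da$$
is Lipschitz on $[0,T]$, because $y^*$ has bounded variation and $G'$ is bounded.

At a zero $s\in(0,T)$ of $x$, the signs of the one-sided derivatives give $q^*(s+)\le\rho(s)\le q^*(s-)$. On the other hand, $z(s+)=z(s-)-\mu(\{s\})$ and $Q$ is strictly decreasing. It follows that $\mu(\{s\})=0$ and $q^*(s)=\rho(s)$. For two such zeros $s<s'$, we obtain
$$\mu([s,s'])\le|r'(\rho(s))-r'(\rho(s'))|+|B(s)-B(s')|\le C(s'-s).$$
Since $\mu$ is carried by the zeros of $x$, it has a bounded density on $[0,T)$. If this density vanishes, then $\mathcal H_k=\Theta(\log k)$. Otherwise, Lemma 5 applies with $d=1$.

Now let $G(T)>0$, and suppose that $\mu$ is a single atom of mass $\Lambda_0$ at $T$. Then $x(T)=0$, so $c\ge\beta TQ(\Lambda_0)$. Thus $\Lambda_0\to\infty$ as $c\to0$.

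Let $a\in(0,T)$ be the smallest solution of $G(a)=G(T)/2$. Put $s_1=T-a$ and $\eta=\min\{a,s_1\}/3$. Since $B(s)=\Lambda_0G(T-s)$, the following hold for large $\Lambda_0$:

- On $[s_1-\eta,s_1]$, the MBG is offered and $z\le z':=\Lambda_0(1-G(a))+\gamma h$.
- On $[s_1+\eta,T]$, we have $z\ge z'':=\Lambda_0(1-G(a-\eta))$.

Counting the returns from the first interval that arrive during the second gives
$$-x(s_1+\eta)=x(T)-x(s_1+\eta)\ge\eta Q(z')[G(a)-G(2\eta)]-TQ(z'').\tag{16}$$
By the choice of $a$, we have $G(a)>G(2\eta)$ and $z''-z'\to\infty$. The perceived price corresponding to $Q(z)$ is $z/\beta+O(1)$, and the failure rate is bounded away from zero at these prices. Hence $Q(z'')/Q(z')\to0$. The right side of (16) is therefore positive for small $c$, which contradicts feasibility.

**Part (iii).** We prescribe $\mu$ and construct an instance that has it as multiplier. Take $\beta=1/4$, $T=3$ and exponential valuations with mean 4, so that $Q(z)=\lambda e^{-1-z}$.

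Choose $d\in(0,1)$ with $d/(2d+1)=\alpha$. Let $\nu$ be the uniform Cantor measure on $[2,3]$ with contraction ratio $2^{-1/d}$, scaled to have mass $0.01$. Let $\mu$ be $\nu$ plus an atom of mass $0.74$ at 3. This measure satisfies the hypotheses of Lemma 5.

Let $\mathcal P$ be the set of continuous nondecreasing functions $P$ on $[0,1]$ with $P(0)=0$ and $P(1)\le0.1$. It is complete in the total variation norm $\|\cdot\|$. For $P\in\mathcal P$, set
$$G=0\ \text{ on }[0,2),\qquad G(2+a)=\tfrac23(1+P(a))\quad(0\le a\le1).$$
Since $G(3)<\gamma$, the remaining mass can be placed beyond 3.

On $[0,1]$, put $\Delta_P=B(0)-B$ and $f_P=1-e^{-\Delta_P}$. Both are continuous, nondecreasing and zero at 0. The definition of $B$ gives
$$f_P(1)\le\Delta_P(1)\le\tfrac23(0.075+0.01)<0.06,\qquad \|\Delta_P-\Delta_{P'}\|\le\tfrac12\|P-P'\|.$$
By the chain rule, $\|f_P-f_{P'}\|\le1.06\,\|\Delta_P-\Delta_{P'}\|\le0.53\,\|P-P'\|$. Define
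$$\Psi(P)(a)=e^{\nu([2,2+a])}-1+f_P(a)+\int_0^af_P(a-a')\,dP(a').$$
This function is continuous, nondecreasing and zero at 0. Its value at 1 is at most $0.011+0.06\cdot1.1<0.1$. The map $\Psi$ has Lipschitz constant at most $0.53\cdot1.1+0.06<1$, so it has a fixed point $P\in\mathcal P$.

Use the corresponding $G$, and define $h$ by $\gamma h=B(0)-\log(3/2)$. Then $h>0$, because $B(0)\ge1/2$. Also, $B>\gamma h$ on $[0,1]$ and $B=0$ afterwards.

Set $m=\mathbf 1_{[0,1]}$ and $q=Q(z)$, and write $q_0=Q(3/4)$. For $a\in[0,1]$,
$$q(a)=\tfrac32q_0(1-f_P(a)),\qquad q(2+a)=q_0e^{\nu([2,2+a])}.$$
By the fixed-point equation, the return rate at time $2+a$ is
$$\tfrac23\Bigl[q(a)+\int_0^aq(a-a')\,dP(a')\Bigr]=q_0e^{\nu([2,2+a])}=q(2+a).$$
With $c=\int_0^2q$, the fluid stock is therefore positive on $[0,2)$ and zero on $[2,3]$. Conditions (a)–(c) of Proposition 1 hold, so $\mu$ is the multiplier of this instance and inventory is scarce. Lemma 5 and Theorem 1 give $\Gamma_k=\Theta(k^\alpha)$. ∎
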